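# On the Single-Corridor Urban Air Mobility Delay Assignment Problem Under Unequal Airborne Delay Limits

Claude

*Autonomous unpublished manuscript*

The FairUAM model of Sun, Deng, Wei, and Xie assigns ground and airborne delays to aircraft whose batteries limit how long each can hold in the air. Its delay assignment stage was argued to be NP-hard through job shop scheduling, where routes conflict. We show that unequal batteries alone make it hard, and we determine how unequal they must be.

We consider one route with any number of bottleneck points, known time-varying capacities, and $n$ aircraft that differ only in their airborne delay limits. Suppose the limits take two fixed values $r<R$. If $r\ge1$ and $r+3\le R<\infty$, then the largest number of aircraft that can be flown is NP-hard to approximate within an additive $n^{1-\eta}$, for every $\eta>0$. For every other pair, it can be computed exactly in randomized polynomial time. Unless P = NP, the lower bound cannot be raised to a constant fraction of the fleet, because we give a polynomial-time approximation scheme for the number of aircraft flown under arbitrary limits. The proofs rest on an exact description of a corridor by a single family of intervals.

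*Key words*: Urban Air Mobility, Airborne Delay Limit, Inapproximability, Complexity Dichotomy, Approximation Scheme

## 1 Introduction

An electric aircraft can wait on the ground for a long time but in the air only briefly. The Fair and Risk-averse Urban Air Mobility model (FairUAM) of Sun et al. therefore imposes a common limit on total delay and an aircraft-specific limit on airborne delay. Its first stage assigns aircraft to routes. Its second stage observes the capacities of the bottleneck points and assigns the delays. Sun et al. state that both stages are NP-hard, and they develop valid inequalities and a decomposition algorithm.

Their argument for the second stage uses job shop scheduling, in which each aircraft visits the bottleneck points in its own order. It therefore says nothing about a single corridor. Their Appendix A.2 does write down a one-route instance. However, one route imposes one visiting order, and that instance is solved by launching one aircraft per time unit. The airborne delay limit plays no part in the argument.

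This paper asks how well any polynomial-time method can do on a single corridor. Routes, speeds, and ready times are all equal, so only the batteries distinguish the aircraft. The answer depends sharply on the limits. A fleet with limits 1 and 3 can be scheduled optimally in randomized polynomial time, and so can a fleet with limits 0 and 4. With limits 1 and 4, every polynomial-time method must sometimes ground $n^{0.99}$ aircraft when all $n$ could fly, unless P = NP.

### 1.1 Literature Review

Bertsimas and Stock Patterson (1998) proved air traffic flow management NP-hard through job shop scheduling. Bayen et al. (2018) studied the approximability of time-disjoint walks in general networks.

On a single line, the hardness results we know of use other differences between jobs: job-dependent travel times (Yu et al. 2004), job-dependent processing times with maximal time lags (Fondrevelle et al. 2006), or opposing directions (Disser et al. 2015). Recent work treats no-wait periodic traffic on a line (Li et al. 2026) and safe arrival spacing in air corridors (Pruekprasert et al. 2026).

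The closest results in spirit are the thresholds for length-bounded disjoint paths (Itai et al. 1982) and for single-machine scheduling with two job lengths (Elffers and de Weerdt 2014). The former uses an arbitrary graph, and the latter gives each job its own release time and deadline. Neither freedom is available here. We know of no earlier dichotomy or approximation scheme for our problem.

Several of our tools are known.

- The greedy procedure in Section 3.2 is a tandem of priority queues, as in Ferrari and Martin (2007).
- Recording the optima of all subintervals in one permutation is an idea from semi-local string comparison (Tiskin 2008).
- The exchange argument adapts the rank criterion for the Bruhat order (Björner and Brenti 2005).
- Section 4 uses linear grouping (Fernandez de la Vega and Lueker 1981) and shifting (Baker 1994).

We prove the versions of these that we need.

### 1.2 Summary of Main Contributions

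All results concern one route with common travel times. The number of bottleneck points and their capacities are part of the input.

i. For fixed limits with $r\ge1$ and $r+3\le R<\infty$, it is NP-hard to distinguish whether all $n$ aircraft can fly or at least $n^{1-\eta}$ cannot (Theorem 1). This proves Proposition 2 of Sun et al. in a much stronger form.

ii. When the two limits are part of the input, the same gap holds with capacities in $\{0,1\}$, even if every limit may be exceeded by a factor $2-\eta$ (Corollary 1).

iii. For every other pair of limits, the number of aircraft flown can be maximized in randomized polynomial time (Proposition 1).

iv. For arbitrary limits, this number has a polynomial-time approximation scheme (Theorem 2).

v. The capacity constraints of all bottleneck points can be replaced by one family of intervals, and every family arises in this way (Proposition 2).

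**Notation.** Intervals have integer endpoints. The interval $[s,e]$ has start $s$, end $e$, and length $e-s$. Families are multisets. For a family $X$ of pairs $(s,e)$ and an interval $J=[a,b]$, let $X(J)$ count the pairs with $s\ge a$ and $e\le b$. Let $X^+(J)$ count those with $s<a$ and $e>b$. Checking one pair at a time gives

$$X^+(J)-X(J)=\#\{s<a\}-\#\{e\le b\}.\tag{1}$$

The right-hand side does not depend on how the starts are paired with the ends. We write $U\preceq W$ if $U(J)\le W(J)$ for every interval $J$.

**Organization.** Section 2 formulates the model. Section 3 gives its complexity and structure, Section 4 gives the approximation scheme, and Section 5 concludes. The complexity proofs are in Appendix A.

## 2 Model Formulation

### 2.1 The Single-Corridor Model

A corridor has bottleneck points $1,\dots,K$, which every undelayed aircraft reaches at the same times $\tau_1,\dots,\tau_K\ge1$. Let $d_{ik}$ be the delay accumulated by aircraft $i$ when it passes point $k$. Delay before point 1 can be taken on the ground, so the airborne delay is $d_{iK}-d_{i1}$.

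Let $T$ be the total delay limit and $R_i\in\mathbb Z_+\cup\{\infty\}$ the airborne delay limit of aircraft $i$. Let $C^k_t$ be the capacity of point $k$ at time $\tau_k+t$. We call its units *slots at time $t$*. For the aircraft assigned to the route, constraints (2d)–(2j) of Sun et al. ask for integers satisfying

$$0\le d_{i1}\le\dots\le d_{iK}\le T\quad\forall i,\tag{2a}$$

$$d_{iK}-d_{i1}\le R_i\quad\forall i,\tag{2b}$$

$$\#\{i:d_{ik}=t\}\le C^k_t\quad\forall k,t.\tag{2c}$$

Given $n$ aircraft, let OPT be the size of a largest subset for which (2) is feasible. The capacity table is given explicitly. In algorithms we cap the capacities at $n$ and the limits at $T$.

The FairUAM second stage for the whole fleet is feasible exactly when $\mathrm{OPT}=n$. Now take one provider, one scenario, one seat per aircraft, demand $n$, unit penalty, and no other costs. Then the optimal value of the full FairUAM model is $(n-\mathrm{OPT})/n$, for every fairness weight and risk level.

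### 2.2 Windows

A *trajectory* is a vector satisfying (2a), and its *span* is $[d_{i1},d_{iK}]$. A family of intervals, called *windows*, is *flyable* if one can choose a trajectory with span inside each window so that (2c) holds. A set of aircraft can thus be flown exactly when some flyable family gives each aircraft $i$ a window of length at most $R_i$.

## 3 Model Properties

We first state the complexity results and then derive the structure on which they rest.

### 3.1 Computational Complexity

**THEOREM 1.** *Fix integers $r\ge1$ and $R'\ge R\ge r+3$, and fix $\eta\in(0,1)$. Given a corridor and $n$ aircraft with limits in $\{r,R\}$, it is NP-hard to distinguish the following cases:*

- *$\mathrm{OPT}=n$;*
- *$\mathrm{OPT}\le n-n^{1-\eta}$, even after every limit $R$ is raised to $R'$.*

*Proof.* See Appendix A.1. □

Hence, unless P = NP, no relaxation solvable in polynomial time bounds the unsatisfied demand to within $n^{1-\eta}$, whatever valid inequalities it contains.

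Theorem 1 uses small limits and large capacities. The next result uses the smallest capacities instead.

**COROLLARY 1.** *Fix $\eta\in(0,1)$. Suppose all capacities are in $\{0,1\}$ and the limits take two values given in the input. It is NP-hard to distinguish $\mathrm{OPT}=n$ from the case that $\mathrm{OPT}\le n-n^{1-\eta}$ even after all limits are multiplied by $2-\eta$.*

*Proof.* See Appendix A.2. □

Unless NP = RP, none of the conditions on $r$ and $R$ in Theorem 1 can be dropped.

**PROPOSITION 1.** *Suppose the limits take only the values $r\le R$, and that $r=0$, $R\le r+2$, or $R=\infty$. Then a schedule flying OPT aircraft can be found in randomized polynomial time.*

*Proof.* See Appendix A.3. □

### 3.2 Model Simplification

Call a family $W$ of intervals a *signature* of a corridor if the flyable families are exactly those $U$ with $U\preceq W$.

For example, let point 1 have slots at times 0 and 2, and point 2 at times 2 and 4. The signature is $\{[0,4],[2,2]\}$. Two aircraft can fly with limits $(0,4)$ or $(2,2)$, but not with limits $(1,3)$.

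To *uncross* nested intervals $[s',e']\supseteq[s,e]$ is to replace them by $[s',e]$ and $[s,e']$. This preserves flyability, because the two trajectories can be replaced by their coordinatewise minimum and maximum. Deleting or enlarging a window also preserves flyability.

**LEMMA 1.** *If $U\preceq W$, then $U$ can be obtained from $W$ by polynomially many deletions, enlargements, and uncrossings.*

*Proof.* We use induction on $|U|$. If $U$ is empty, delete everything. Otherwise take $[a,b]\in U$ with $a$ largest. Enlarge each member of $W$ that starts after $a$ so that it starts at $a$. This preserves $U\preceq W$.

Since $W([a,b])\ge1$, there is a member $[a,e]$ with $e\le b$. Choose $e$ largest, and suppose $e<b$. If some member ends in $(e,b]$, take such a member $[s',e']$ with $s'$ largest. Then $s'<a$, and we uncross it with $[a,e]$. If no member ends in $(e,b]$, enlarge $[a,e]$ to $[a,b]$ and put $s'=-\infty$.

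Either operation lowers $W([a',b'])$ by at most one, and only if $s'<a'\le a$ and $e\le b'<b$. For such an interval, no member starts at or after $a'$ and ends in $(b',b]$. So before the operation,

$$W([a',b'])=W([a',b])\ge U([a',b])\ge U([a',b'])+1.$$

Thus $U\preceq W$ persists, and $e$ has increased. Once $e=b$, set $[a,b]$ aside in both families and apply induction. □

**PROPOSITION 2.** *(a) Every corridor has a signature, computable in time polynomial in the size of the capacity table and the number of slots.*

*(b) Every family $W$ of intervals in $[0,T]$ is the signature of a corridor with $T+2$ points. The slots of its first point are the starts of $W$, and those of its last point are the ends of $W$. If all endpoints are distinct, all its capacities are in $\{0,1\}$.*

*Proof.* (a) Launch a test aircraft from every slot of point 1, one at a time, latest slot first. At each following point, it takes the earliest unused slot that is not earlier than its previous one. If there is none, it is abandoned and its slots stay used. Let $W$ be the spans of the aircraft that finish. Then $W$ is flyable, and by Lemma 1 so is every $U\preceq W$.

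For the converse, fix $[a,b]\subseteq[0,T]$ and stop the procedure after the launches at times $\ge a$. Let $F_k(t)$ count the used slots of point $k$ at times $\le t$. Then $F_k(a-1)=0$, $F_1(t)=\sum_{u=a}^tC^1_u$, and

$$F_{k+1}(t)=\min\{F_k(t),\ F_{k+1}(t-1)+C^{k+1}_t\}.$$

Indeed, if point $k+1$ has an unused slot at time $t$, then every aircraft that passed $k$ by time $t$ also passed $k+1$ by time $t$. The cumulative counts of any feasible set of trajectories inside $[a,b]$ satisfy these relations with $\le$. By induction, such a set has at most $F_K(b)=W([a,b])$ members.

(b) Label the points $b=T,T-1,\dots,-1$ in flying order. At point $b$, each $[s,e]\in W$ contributes one slot, at time $s$ if $e\le b$ and at time $e$ otherwise. Following these slots shows that $W$ is flyable, and hence so is every $U\preceq W$. Point $b$ has exactly $W([a,b])$ slots in $[a,b]$, which gives the converse. □

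The next result puts every schedule into a normal form.

**COROLLARY 2.** *If $U\preceq W$, then one can shrink the members of $U$ to obtain a family $U'$, and choose $W'\subseteq W$, so that $U'\preceq W'$ and the two families have the same starts and the same ends.*

*Proof.* Suppose $Y'$ arises from $Y$ by one operation of Lemma 1. For each $X'\subseteq Y'$ there is $X\subseteq Y$ with $|X|=|X'|$ and $X'\preceq X$. The only case needing comment is that $X'$ contains exactly one product of an uncrossing, and then we replace that product by the inner interval.

Working backwards gives $W'\subseteq W$ with $|W'|=|U|$ and $U\preceq W'$. Fly $U$ in the corridor that Proposition 2(b) builds for $W'$, and let $U'$ be the spans. Every slot of the first and last points is used. □

**COROLLARY 3.** *Let $W=\{[s_j,e_j]:1\le j\le m\}$ and let $\Phi>2m$ be an integer. Replace $[s_j,e_j]$ by $[\Phi s_j-j,\ \Phi e_j+j]$, and replace each finite limit $R_i$ by any value in $[\Phi R_i+2m,\ \Phi(R_i+1)]$. Then all endpoints are distinct and OPT is unchanged.*

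*Proof.* The endpoints are distinct modulo $\Phi$, and a translation makes them nonnegative. The interval $[\Phi a-m,\Phi b+m]$ contains exactly the images of the members inside $[a,b]$. So replacing each window $[a,b]$ by this interval maps old solutions to new ones.

Conversely, by Corollary 2 a new solution may be assumed to have windows $[\Phi a-j,\Phi b+j']$ with $1\le j,j'\le m$. The limit forces $0\le b-a\le R_i$, and the windows $[a,b]$ form an old solution. □

## 4 A Solution Method for Arbitrary Limits

This section shows that, unless P = NP, the loss $n^{1-\eta}$ in Theorem 1 cannot be replaced by a constant fraction of $n$.

### 4.1 A Locality Property

By Corollary 3, we may assume that the signature $W$ has distinct endpoints. All intervals in this section lie in $[0,T]$. The *depth* of an interval $J$ is $W(J)$.

**LEMMA 2.** *Let $B\ge0$ and $B'>B+1$ be integers. Suppose every window in $X$ has depth at most $B$, and $X(J)\le W(J)$ whenever $W(J)\le B'$. Then $X(J)\le\frac{B'}{B'-B-1}\,W(J)$ for every $J$.*

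*Proof.* We use induction on $W(J)$. Let $J=[a,b]$ have depth greater than $B'$. Since endpoints are distinct, we can choose $b'<b$ with $W([a,b'])=B'$, and then $a'>a$ with $W([a',b'])=B+1$.

No window of $X$ contains $[a',b']$, so $X(J)\le B'+X([a',b])$. Inclusion–exclusion gives $W([a',b])\le W(J)-(B'-B-1)$. Now apply the induction hypothesis to $[a',b]$. □

### 4.2 An Approximation Scheme

**THEOREM 2.** *For every fixed $\eta>0$, a deterministic polynomial-time algorithm flies at least $(1-\eta)\mathrm{OPT}$ aircraft in a corridor with arbitrary limits.*

*Proof.* Fix an integer $q\ge2$. We lose $O(\mathrm{OPT}/q)$ aircraft, with an absolute implied constant. By trying all values, assume that $N=\mathrm{OPT}$ is known. If $N$ is bounded in terms of $q$, enumerate all families of windows. Otherwise, losses that depend only on $q$ are $O(N/q)$.

*Step 1: Grouping.* The $N$ aircraft with the largest limits can all be flown. Sort them by decreasing limit and form at most $q$ consecutive groups of size $\lceil N/q\rceil$, the last possibly smaller. A window of *class* $c$ has length exactly equal to the largest limit in group $c$. Some family $U^*\preceq W$ has one such window for every aircraft.

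It suffices to find a flyable family of $N-O(N/q)$ windows in which no class exceeds the size of its group. We can then discard class 1 and fly class $c$ with group $c-1$. The windows of one class are ordered by their starts, and those inside any interval are consecutive.

*Step 2: Separating depths.* For an integer $B\ge1$, put

$$B'=4q^2(B+1),\qquad \sigma=q^2B',\qquad \Delta=q^2\sigma,\qquad B''=10q^2\Delta.$$

Iterating $B\mapsto B''$ from $B=1$ gives $q$ disjoint ranges $(B,B'']$. One of them contains the depths of at most $N/q$ windows of $U^*$, and we try each. We use only *shallow* windows, of depth at most $B$, and *deep* windows, of depth greater than $B''$.

*Step 3: A linear program.* Call a family $X$ of shallow windows *locally feasible* if $X(J)\le W(J)$ whenever $W(J)\le B'$. Let $J_1,J_2,\dots$ be the maximal intervals of depth at most $B'$, from left to right. Each shallow window lies in a nonempty set of consecutive $J_j$.

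Form a layered graph. The nodes of layer $j$ are the locally feasible families inside $J_j$. Each has at most $B'$ windows, so there are polynomially many. Nodes of consecutive layers are adjacent if they agree inside $J_j\cap J_{j+1}$. Paths through all layers correspond exactly to locally feasible families.

Using a unit flow in this graph, solve a linear program for a distribution over locally feasible families, with mean multiplicity vector $x$, and for weights $y\ge0$ on the deep windows. We require that

- $x(J)+y(J)\le W(J)$ for every $J$;
- the weight of each class is at most the size of its group;
- the total weight is at least $N-N/q$.

The family $U^*$ shows that this program is feasible. Path decomposition gives a distribution with polynomial support.

*Step 4: Making independent blocks.* Scan the layers from left to right. Declare $j$ a *separator* as soon as the windows that first appear after the previous separator, and no later than $j$, have $x$-weight at least $qB'$. There are at most $N/(qB')$ separators.

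Discard all shallow windows inside the separators $J_j$, which loses weight at most $N/q$. The remaining shallow windows form blocks of weight less than $qB'$, and no $J_j$ contains windows of two blocks.

Restrict the distribution to one block. Split each outcome into as few parts of at most $\sigma$ windows as possible, and give every part the probability of its outcome. These numbers sum to at most $1+qB'/\sigma=1+1/q$. Divide them by $1+1/q$, and put any remaining probability on the empty family.

Sample the blocks independently. Their union $X$ is locally feasible. Its mean is at most $x$ coordinatewise, and falls short of $x$ by at most $2N/q$ in total.

*Step 5: Rounding.* Cut the shallow windows of each class into consecutive *buckets* with $x$-weight in $[\Delta,2\Delta]$, discarding a remainder of weight less than $\Delta$. This is possible because one window has weight at most $B$. There are at most $N/\Delta$ buckets.

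The number of windows of $X$ in a bucket is a sum of independent variables with values in $[0,\sigma]$. The variances over all buckets therefore sum to at most $\sigma N$. Using conditional expectations, choose the block outcomes so that the squared deviations sum to at most $\sigma N$. By Cauchy–Schwarz, the absolute deviations sum to at most $\sqrt{\sigma N\cdot N/\Delta}=N/q$.

In each bucket, keep no more windows than its $x$-weight. Round $y$ in each class by rounding its cumulative sums down. The resulting family $Z$ has $N-O(N/q)$ windows and respects the group sizes. An interval cuts at most two buckets per class, so

$$Z(J)\le x(J)+y(J)+q(4\Delta+1)\le W(J)+5q\Delta.\tag{3}$$

*Step 6: Restoring feasibility.* If $W(J)\le B''$, then $J$ contains no deep window and Lemma 2 applies. If $W(J)>B''$, we use (3). In both cases $Z(J)\le(1+\frac1{2q})W(J)$. Moreover, $Z(J)\le W(J)$ when $W(J)\le B'$.

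Delete every $q$th window of each class. When $W(J)>B'\ge2q^2$, the number of windows left in $J$ is at most

$$\Bigl(1-\frac1q\Bigr)\Bigl(1+\frac1{2q}\Bigr)W(J)+q\le W(J).$$

The remaining family is therefore flyable, and Lemma 1 constructs its trajectories. □

In FairUAM, the assigned aircraft must be flyable in every listed capacity scenario. Theorem 2 extends to this requirement: run the algorithm for each scenario, take the smallest count, and assign that many aircraft with the largest limits.

## 5 Conclusion

Unequal airborne delay limits make delay assignment hard on a single route. For two limits $r<R$, unless NP = RP, this happens exactly when $r\ge1$ and $r+3\le R<\infty$. For those pairs, a polynomial-time method can lose an arbitrarily small fixed fraction of the fleet, but it cannot always lose fewer than $n^{1-\eta}$ aircraft unless P = NP.

The lower bounds apply to the full FairUAM model. The algorithms maximize the number of aircraft flown and give no guarantee for delay cost or fairness. The approximation scheme has a large exponent, and its purpose is to show where the lower bound ends. A full classification for three or more limits, and the two-limit problem with a fixed number of bottleneck points, remain open.

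## References

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1), 153–180.

Bayen, A., J. Goodman, E. Vinitsky. 2018. On the approximability of time disjoint walks. arXiv:1812.10837.

Bertsimas, D., S. Stock Patterson. 1998. The air traffic flow management problem with enroute capacities. *Operations Research*, 46(3), 406–422.

Björner, A., F. Brenti. 2005. *Combinatorics of Coxeter Groups*. Springer.

Disser, Y., M. Klimm, E. Lübbecke. 2015. Scheduling bidirectional traffic on a path. arXiv:1504.07129.

Elffers, J., M. de Weerdt. 2014. Scheduling with two non-unit task lengths is NP-complete. arXiv:1412.3095.

Fernandez de la Vega, W., G. S. Lueker. 1981. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4), 349–355.

Ferrari, P. A., J. B. Martin. 2007. Stationary distributions of multi-type totally asymmetric exclusion processes. *Annals of Probability*, 35(3), 807–832.

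Fondrevelle, J., A. Oulamara, M.-C. Portmann. 2006. Permutation flowshop scheduling problems with maximal and minimal time lags. *Computers & Operations Research*, 33(6), 1540–1556.

Itai, A., Y. Perl, Y. Shiloach. 1982. The complexity of finding maximum disjoint paths with length constraints. *Networks*, 12(3), 277–286.

Li, Q., H. Liu, H. Liu, Y. Wang. 2026. Solving no-wait scheduling for time-sensitive networks with daisy-chain topology. arXiv:2602.23700.

Mulmuley, K., U. V. Vazirani, V. V. Vazirani. 1987. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 105–113.

Pruekprasert, S., S. Nakadai, K. Nishinari. 2026. Safety-assured arrival scheduling in sequential UAM corridor sections under speed and separation constraints. arXiv:2605.23333.

Schaefer, T. J. 1978. The complexity of satisfiability problems. *Proceedings of STOC*, 216–226.

Sun, L., H. Deng, P. Wei, W. Xie. On a fair and risk-averse urban air mobility resource allocation problem under demand and capacity uncertainties. Manuscript.

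Tiskin, A. 2008. Semi-local string comparison: Algorithmic techniques and applications. *Mathematics in Computer Science*, 1(4), 571–603.

Yu, W., H. Hoogeveen, J. K. Lenstra. 2004. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. *Journal of Scheduling*, 7(5), 333–348.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We first describe two-limit schedules by their long flights. We then introduce an auxiliary NP-hard problem and encode it in a signature.

**Long flights.** *Row* $t$ is the interval $[t+1,t+r]$. An interval $[s,e]$ *crosses* row $t$ if $s\le t$ and $e>t+r$. Thus $[t,t'+r+1]$ crosses exactly the rows $t,\dots,t'$, and intervals of length at most $r$ cross none.

For $t\le t'$, let $X\langle t,t'\rangle=X^+([t+1,t'+r])$ count the members of $X$ that cross both rows. Put $X\langle t\rangle=X\langle t,t\rangle$. Consider the conditions

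$$V\langle t,t'\rangle\le W'\langle t,t'\rangle\quad\forall t\le t',\tag{4a}$$

$$V\langle t\rangle\ge W'\langle t\rangle-W'([t+1,t+r])\quad\forall t.\tag{4b}$$

**LEMMA 3.** *Let $W$ be the signature, and let $1\le r<R$.*

*(a) Suppose $N$ aircraft can be flown, of which at most $m$ have limit $R$ and the rest have limit $r$. Then (4) holds for some $W'\subseteq W$ of size $N$ and some family $V$ of at most $m$ intervals with lengths in $(r,R]$.*

*(b) Suppose $W'\subseteq W$ and $V$ satisfy (4), and all lengths in $V$ exceed $r$. Suppose also that the starts and ends of $V$ are submultisets of the starts and ends of $W'$, respectively. Then $V$ together with some $|W'|-|V|$ windows of length $r$ is flyable.*

*Proof.* (a) Take $U'$ and $W'$ from Corollary 2, and let $V$ consist of the members of $U'$ longer than $r$. By (1),

$$U'^+(J)=W'^+(J)-W'(J)+U'(J).$$

Now $U'(J)\le W'(J)$ gives (4a), and $U'(J)\ge0$ gives (4b).

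(b) Remove the starts and ends of $V$ from those of $W'$. By (1) and (4b), the remaining ones satisfy $\#\{s\le t\}\le\#\{e\le t+r\}$ for all $t$. Pairing them in sorted order therefore gives $e\le s+r$. Give each pair the window $[s,s+r]$, and let $X$ consist of these pairs together with $V$.

An interval $J$ shorter than $r$ contains no window. For any other $J$, (4a) gives $X^+(J)=V^+(J)\le W'^+(J)$. By (1), $J$ then contains at most $X(J)\le W'(J)$ windows. □

**Rewriting Problem.** A program acts on a binary word that is empty at the beginning and at the end. Each step names a block of consecutive positions, possibly empty, a new length, and an integer $\gamma$. The block must be replaced by a block of the new length with exactly $\gamma$ more ones. A step may also name one position of the old block and one of the new block, and forbid either the values $(1,1)$ or the values $(0,0)$ on that pair. Lengths are given in unary. Does the program have a valid run?

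**LEMMA 4.** *The Rewriting Problem is NP-hard.*

*Proof.* Apply the following two steps to adjacent bits $bc$.

1. Replace $b$ by $u_1u_2u_3$ with $\gamma=1$, forbidding $(b,u_2)=(1,1)$.
2. Replace $u_2u_3c$ by $c'$ with $\gamma=-1$, forbidding $(u_2,c')=(0,0)$.

If $b=1$, then $u=101$ and $c'=c$, which must equal 1. If $b=0$, then $u=100$ cannot be continued. Hence $u_1=0$ and $c'=c$, and $u=010$ always works. So the two steps can be completed exactly when $b\le c$, and they return $bc$ unchanged. Together with their mirror image, they test $b=c$.

Next, replace a block $xyy$ by three bits with $\gamma=0$, and test that the first two are equal. The number of ones determines the result to be $yyx$. Two such moves turn $xxyy$ into $yyxx$. Doubled bits can therefore be permuted arbitrarily.

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer 1978). It asks whether the variables can be set so that each of $\mu$ given triples contains exactly one true variable.

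For a variable with $d$ occurrences, create $4d$ bits containing $2d$ ones, and test that the first $2d$ bits are equal. This yields $d$ doubled copies of a free bit and $d$ doubled copies of its complement. For each triple, bring one doubled copy of each of its variables together, and delete those six bits with $\gamma=-2$. Finally, delete the complements with $\gamma=-4\mu$. A valid run exists exactly when the instance is satisfiable. □

*Proof of Theorem 1.* Take a program from Lemma 4. Number the positions of all its successive words $1,\dots,M$, word by word and from left to right. A candidate run is a vector $x\in\{0,1\}^M$. Write $x(I)=\sum_{i\in I}x_i$ and $|x|=x([1,M])$. The values $\gamma$ prescribe the number of ones in each word. Let $\nu$ be the sum of these numbers, so that $|x|=\nu$ for a valid run.

*Step 1: Events and checkpoints.* Regard each untouched position in a step as a block of length one with $\gamma=0$. Process the steps in order, and the blocks of each step from left to right. For each block, *close* its old positions and *open* its new positions, each in increasing order and one event at a time. If a pair $(p,q)$ is named, interleave the events so that closing $p$ and opening $q$ form one *joint event*.

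Positions are opened in increasing order and closed in increasing order. So the open positions in any *gap* between events form a range $I$. Call the gap after each block a *checkpoint*, and let its target $H$ be the sum of the values $\gamma$ so far. In our programs $0\le H\le\nu\le M$. The vector $x$ is a valid run exactly when

$$\pi(x):=\sum_{\text{checkpoints}}|x(I)-H|+\#\{\text{named pairs with forbidden values}\}=0.$$

The gap just before $i$ closes has a nonempty range beginning at $i$. Iterating, every suffix of $[1,M]$ can be partitioned into ranges of gaps. The gap just after $i$ opens has a nonempty range ending at $i$, so the same holds for every prefix.

*Step 2: Devices.* A *meter* of capacity $c$ is one row placed in a gap. To *charge* a prefix or suffix, partition it into ranges of gaps and place a new meter of capacity 0 in each of those gaps. A *coupler* consists of three consecutive rows of capacity 1, placed at a joint event.

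Install the following devices.

- For each checkpoint, place two meters of capacity $H$ in its gap, and charge the complement of its range.
- For each pair $(p,q)$ forbidding $(1,1)$, place a coupler and charge $[1,p]$ and $[q,M]$.
- For each pair $(p,q)$ forbidding $(0,0)$, place a coupler and charge $[1,p-1]$ and $[q+1,M]$.

Lay out the events and devices in order on rows $0,1,2,\dots$. Leave at least $R'$ spare rows between devices, and put each ordinary event on its own spare row. Spare rows have capacity $M$.

*Step 3: The instance.* The signature $W$ has four kinds of members.

1. Each position $i$ has a *bit interval* that crosses the rows from its opening to its closing. At a coupler on rows $t,t+1,t+2$, the last row of the closed position is $t$, and the first row of the opened position is $t+2$.
2. Each such coupler has an interval $A$ crossing exactly rows $t,t+1$, and an interval $A'$ crossing exactly rows $t+1,t+2$.
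3. Each row $t$ has as many copies of $[t+1,t+r]$ as its capacity. These are the only members contained in that row. This uses $r\ge1$.
4. There are $M+2$ copies of $[t,t+r]$ for every $t$ from 0 to one past the last row.

Proposition 2(b) turns $W$ into a corridor of polynomial size. Let $G$ be the total number of checkpoints and named pairs, and put

$$n_0=|W|-M+\nu,\qquad m_0=G\nu-\sum_{\text{checkpoints}}H+\#\{\text{pairs forbidding }(1,1)\}.$$

Members of the fourth kind ensure $m_0\le n_0$. The fleet has $m_0$ aircraft with limit $R$ and $n_0-m_0$ with limit $r$.

*Step 4: A lower bound on the number of long flights.* Let $W'\subseteq W$ and $V$ satisfy (4), with all lengths in $V$ at most $R'$. Let $x$ indicate the bit intervals in $W'$. Let $\omega$ count the other members of $W$ that are missing from $W'$. Then

$$|W'|-n_0=|x|-\nu-\omega.$$

No member of $V$ crosses rows of two devices, so we can count device by device. By (4b), a meter of capacity $c$ in a gap with range $I$ is crossed by at least $(x(I)-c)^+$ members of $V$.

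Consider a coupler on rows $t,t+1,t+2$ for the pair $(p,q)$. Put $h=x([p+1,q-1])$, and let $\alpha,\alpha'$ indicate whether $A,A'$ belong to $W'$. Conditions (4) give

$$V\langle t\rangle\ge h+x_p+\alpha-1,\qquad V\langle t+1\rangle\ge h+\alpha+\alpha'-1,$$

$$V\langle t+2\rangle\ge h+x_q+\alpha'-1,\qquad V\langle t,t+2\rangle\le h.$$

If $x_px_q=0$, use the middle row. Otherwise, use inclusion–exclusion on the outer rows. In both cases, the number of members of $V$ crossing a row of the coupler is at least

$$h+1+x_px_q-(2-\alpha-\alpha').$$

The terms $2-\alpha-\alpha'$ total at most $\omega$. Apart from them, the three kinds of installation in Step 2 contribute, respectively,

$$2(x(I)-H)^++|x|-x(I)=|x|-H+|x(I)-H|,$$

$$(h+1+x_px_q)+(|x|-h)=|x|+1+x_px_q,$$

$$(h+1+x_px_q)+(|x|-h-x_p-x_q)=|x|+(1-x_p)(1-x_q).$$

Summing and using $G\ge1$, we obtain

$$|V|\ \ge\ m_0+G(|x|-\nu)-\omega+\pi(x)\ \ge\ m_0+G(|W'|-n_0)+\pi(x).\tag{5}$$

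*Step 5: A valid run gives a schedule.* Let $x$ be a valid run. Let $W'$ omit exactly the bit intervals with $x_i=0$, so that $|W'|=n_0$. Form $V$ as follows.

- At each meter, take $(x(I)-c)^+$ intervals crossing only its row.
- At each coupler, take $h$ intervals crossing exactly its three rows. Add a copy of $A$ if $x_p=1$ or $x_q=0$. Add a copy of $A'$ if $x_q=1$.

All lengths are at most $r+3\le R$. At each device, these intervals lie inside distinct members of $W'$, which gives (4a). Condition (4b) holds at the devices by construction. It holds at spare rows because at most $M$ members cross them. Members of the fourth kind supply all the required starts and ends.

Every count in Step 4 is attained, so $|V|=m_0$. By Lemma 3(b), all $n_0$ aircraft can be flown.

*Step 6: Amplification.* Place $Q=(Gn_0)^{\lceil1/\eta\rceil}$ copies of $W$ in time periods more than $R'$ apart, and apply Proposition 2(b) to their union. Take $Q$ copies of the fleet, so that $n=Qn_0$. If a valid run exists, then $\mathrm{OPT}=n$.

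Otherwise $\pi(x)\ge1$ for every $x$. Suppose $N$ aircraft are flown after $R$ is raised to $R'$. Apply Lemma 3(a), and add the device counts (5) over all copies. This gives

$$Qm_0\ge Qm_0+G(N-n)+Q.$$

Hence $n-N\ge Q/G=n/(Gn_0)\ge n^{1-\eta}$. □

### A.2 Proof of Corollary 1

*Proof.* Apply Theorem 1 with $r=1$, $R=4$, and $R'=9$, and let the signature have $m$ members. Apply Corollary 3 with $\Phi=\lceil4m/\eta\rceil$, using the limits $\Phi+2m$ and $4\Phi+2m$. Proposition 2(b) gives a corridor with capacities in $\{0,1\}$.

In the negative case, the bound on OPT holds even for the limits $2\Phi$ and $10\Phi$. These are at least $2-\eta$ times the chosen limits. □

### A.3 Proof of Proposition 1

*Proof.* We use the following consequence of Mulmuley et al. (1987). In a graph with polynomially bounded nonnegative integer weights, a perfect matching of a prescribed total weight can be found in randomized polynomial time, if one exists. Cycle covers of a digraph are bipartite perfect matchings. So we can find a cycle cover with prescribed numbers of arcs of two colors.

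Try all numbers $n_1,n_2$ of flown aircraft with limits $r,R$. If $r=R$, take $n_2=0$.

Start with a digraph whose nodes are the members of $W$. Add a *long* arc from $[s,e]$ to $[s',e']$ whenever $0\le e'-s\le R$, allowing loops. It represents the span $[s,e']$. Every node, including those added below, also has an uncolored *idle* loop.

*Case 1: $R\le r+2$.* For each interval $J$ of length $r$, add $W(J)$ nodes. Each receives a *short* arc from every member that starts in $J$. Each sends an uncolored arc to every member that ends in $J$.

Given a schedule, apply Corollary 2 and enlarge the windows of the first $n_1$ aircraft to length $r$. Each $J$ is used at most $W(J)$ times. We thus obtain a cycle cover with $n_1$ short and $n_2$ long arcs.

Conversely, such a cover pairs the starts of a subfamily $W'$ with its ends. Call the family of pairs $X$. Give a pair routed through $J$ the window $J$. Give a pair from a long arc any window of length $R$ that contains its span.

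An interval shorter than $r$ contains no window. An interval $J$ of length $r$ contains at most $W(J)$ windows by construction. If $J$ is longer, then $X^+(J)=0$, because every pair has $e-s\le r+2$. By (1), $J$ contains at most $X(J)\le W'(J)$ windows. So the windows are flyable.

*Case 2: $r=0$.* Instead of the extra nodes, add a short loop at every member of length zero.

Given a schedule, the windows of the first $n_1$ aircraft are themselves members of $W$. Removing them from both families preserves $\preceq$, and Corollary 2 supplies the long arcs.

Conversely, the long arcs of a cover pair the starts and ends of some $W'\subseteq W$. Pair them again in sorted order, which keeps all lengths in $[0,R]$, and call the result $X$. For each $J$, sortedness gives $X(J)=0$ or $X^+(J)=0$. Hence $X\preceq W'$ by (1). Adding the members on short loops gives a flyable family.

*Case 3: $R=\infty$.* Give each unrestricted aircraft the window $[0,T]$. By Proposition 2, the aircraft can be flown exactly when $n_1+n_2\le|W|$ and the $n_1$ restricted aircraft can be flown alone. Case 1 decides the latter. □
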